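# Size-independent Iteration Bounds for Minimizing a Detail-preserving Regularization Functional in Impulse Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-phase method for impulse noise removal minimizes an edge-preserving functional over a set of noise candidates. Cai, Chan and Di Fiore proved that a conjugate gradient method without line search and a low-complexity quasi-Newton method each produce a subsequence converging to a minimizer. In this paper we count the iterations. The potential function is even, convex and strictly increasing in $|t|$, with Lipschitz derivative, and the initial guess lies in the dynamic range.

For the Polak–Ribière and conjugate descent formulas, with a step parameter at most $1/12$ of its usual bound, we show that the iterates stay in the dynamic range and that the whole sequence converges. Suppose further that the potential is strongly convex on bounded sets, that pixels are corrupted independently with probability $1-q$, that no clean pixel is a candidate, and that both sides of the image exceed a constant times $\sqrt{q^{-1}\log(1/\varepsilon)}$. Then the expected mean square distance to the minimizer is at most $\varepsilon$ after
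$$O\Big(\frac1q\,\log\frac1\varepsilon\,\log\frac1{q\varepsilon}\Big)$$
iterations, however large the image is. For noise levels of at least 50% and small $\varepsilon$, this order is sharp for every such potential. For the full range of the step parameter, and for the quasi-Newton method started from a multiple of the identity, we prove a weaker size-independent bound for the clipped iterate of smallest gradient.

**Keywords:** Image Processing, Variational Method, Conjugate Gradient Method, Iteration Complexity.

**AMS subject classification:** 68U10, 65K10, 90C25.

## 1 Introduction

Impulse noise destroys the values of some randomly placed pixels of an image and leaves the others intact. Median filters locate the damaged pixels well, but they blur edges when the noise level is high. The two-phase method of Chan, Ho and Nikolova [5] therefore uses a median filter only to detect noise candidates, and restores the candidates by a variational method. After the simplification in [4], the second phase is the minimization of a smooth convex functional $\mathcal F$ built from an edge-preserving potential $\varphi$.

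Cai, Chan and Di Fiore [2], continuing [3], analyzed two methods for this problem. One is the conjugate gradient (CG) method without line search of Sun and Zhang [21]. The other is the non-secant quasi-Newton method NSLQN of [8]. Their main theorems state that a subsequence of the iterates converges to a global minimizer. Closed-form step lengths were studied further in [15], and other CG methods for $\mathcal F$ have been proposed, for example in [13]. For general objective functions, convergence rates are now known for several CG methods [6, 17] and for BFGS [9, 12].

These results do not explain how the cost of the second phase depends on the image size and the noise level. Linear rates involve a strong convexity or Polyak–Łojasiewicz constant on the initial level set. For $\mathcal F$ this constant deteriorates as the image grows, for two reasons. First, a large image contains large regions with no clean pixel. Second, $\varphi$ grows only linearly, so the level set contains images with very high spikes, where $\varphi''$ is almost zero. Bounds on the gradient norm, such as those in [9], avoid this constant, but do not by themselves control the distance to the minimizer.

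In this paper we overcome both difficulties. Let $q$ be the probability that a pixel is clean. We assume that $\varphi$ satisfies the hypotheses of [2, Theorems 2(1) and 4] and that the initial guess is in the dynamic range. For CG we treat the Polak–Ribière and conjugate descent formulas.

1. If the step parameter is at most $1/12$ of the bound in [21], the CG iterates obey a maximum principle and the whole sequence converges (Theorem 2).
2. Suppose in addition that $\varphi$ is strongly convex on bounded sets, no clean pixel is a candidate, and the image is not too small. Then $O(q^{-1}\log(1/\varepsilon)\log(1/(q\varepsilon)))$ iterations give an expected mean square error of at most $\varepsilon$. The constant does not depend on the size or content of the image (Theorem 3, our main result).
3. For $q\le1/2$ and small $\varepsilon$, this order cannot be improved for any such potential (Theorem 5).
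4. Under the assumptions on $\varphi$ and the image in item 2, CG with the full range of steps and NSLQN started from a multiple of the identity satisfy the bound $O(q^{-2}\varepsilon^{-1}\log^2(1/(q\varepsilon)))$. This bound is for the clipped iterate of smallest gradient (Theorem 4).

We know of no earlier size-independent bound on the error of these methods. The key observation is that each CG iterate is a convex combination of the initial guess and of gradient steps taken from earlier iterates.

Several tools come from other fields. Shu and Osher [20] used such convex combinations to stabilize time-stepping schemes. Our block decomposition follows the classical treatment of Lifshitz tails [19], and gives a weak Poincaré inequality in the sense of [18]. The lower bound uses a discrete form of Nash's logarithmic functional [16]. The term $\log^2(1/\varepsilon)$ is the counterpart of the Donsker–Varadhan law for a planar random walk among traps [10].

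The paper is organized as follows. Section 2 recalls the two-phase method. Section 3 establishes the properties of $\mathcal F$ that we need, and Section 4 applies them to the two algorithms. Section 5 proves the lower bound, and Section 6 concludes.

## 2 The Two-Phase Method

Let $\mathcal A=\{1,\dots,M\}\times\{1,\dots,N\}$ and $n=MN$. We denote pixels by single letters, and write $i\sim j$ for horizontally or vertically adjacent pixels of $\mathcal A$. This corresponds to Neumann boundary conditions. A sum over $i\sim j$ counts each pair once.

The true image $\mathbf x$ and the observed image $\mathbf y$ take values in the dynamic range $[s_{\min},s_{\max}]$, whose length is $R>0$. Each pixel belongs to the *true noise set* $\mathcal N_t$ independently with probability $r\in(0,1)$, and $y_i=x_i$ for $i\notin\mathcal N_t$. We put $q=1-r$.

The first phase selects a *candidate set* $\mathcal N\subseteq\mathcal A$. For $\mathbf u\in\mathbb R^{\mathcal N}$, let $\bar u_i=u_i$ on $\mathcal N$ and $\bar u_i=y_i$ elsewhere. The second phase minimizes
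$$\mathcal F(\mathbf u)=2\sum_{i\sim j,\ \{i,j\}\cap\mathcal N\ne\emptyset}\varphi(\bar u_i-\bar u_j),\tag{1}$$
which is the functional (9) of [2]. We use the following assumptions.

- **(A1)** $\varphi$ is even, convex and strictly increasing in $|t|$, and $\varphi'$ is Lipschitz continuous with constant $\rho$.
- **(A2)** For some $m>0$, $(\varphi'(t)-\varphi'(t'))(t-t')\ge m(t-t')^2$ for all $t,t'\in[-3R,3R]$.
- **(A3)** $\mathcal N\subseteq\mathcal N_t$.

The potentials
$$\sqrt{\alpha+t^2},\qquad \log\cosh(\alpha t),\qquad |t|/\alpha-\log(1+|t|/\alpha)\qquad(\alpha>0)$$
satisfy (A1) and (A2). Huber's function satisfies (A1), but in general not (A2). The salt-and-pepper detector of [5] selects only pixels of value $s_{\min}$ or $s_{\max}$, so it satisfies (A3) whenever the true image avoids these two values. The detector is allowed to miss noisy pixels.

Assumption (A1) is in force throughout. By [2, Propositions 1 and 5], $\mathcal F$ is convex and
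$$\|\nabla\mathcal F(\mathbf u)-\nabla\mathcal F(\mathbf v)\|^2\le L\,(\nabla\mathcal F(\mathbf u)-\nabla\mathcal F(\mathbf v))^T(\mathbf u-\mathbf v),\qquad L:=16\rho.\tag{2}$$
In particular, $\nabla\mathcal F$ is $L$-Lipschitz.

Let $\mathcal B=[s_{\min},s_{\max}]^{\mathcal N}$, and let $\Pi$ be entrywise clipping to the dynamic range. Since $\mathcal F(\Pi\mathbf u)\le\mathcal F(\mathbf u)$, there is a global minimizer $\mathbf u^*\in\mathcal B$. We fix one and define
$$\Delta(\mathbf u)=\mathcal F(\mathbf u)-\mathcal F(\mathbf u^*),\qquad \operatorname{err}(\mathbf u)=\frac{\|\mathbf u-\mathbf u^*\|^2}{nR^2}.$$
Thus err is the normalized mean square error of the minimization. It does not measure the distance to the true image.

Differences such as $\mathbf u-\mathbf u^*$ are extended by zero outside $\mathcal N$. For $\mathbf w\in\mathbb R^{\mathcal A}$ we set
$$\mathcal E(\mathbf w)=\sum_{i\sim j}(w_i-w_j)^2 .$$
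The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 Properties of the Functional

### 3.1 The Gradient Step

Define $T\mathbf u=\mathbf u-\nabla\mathcal F(\mathbf u)/L$. We have $(\nabla\mathcal F(\mathbf u))_i=2\sum_{j:\,j\sim i}\varphi'(\bar u_i-\bar u_j)$ and $0\le\varphi'(t)/t\le\rho$. Hence
$$(T\mathbf u)_i=u_i+\sum_{j:\,j\sim i}\kappa_{ij}(\bar u_j-u_i),\qquad 0\le\kappa_{ij}=\kappa_{ji}\le\tfrac18,\tag{3}$$
where the weights $\kappa_{ij}$ depend on $\mathbf u$.

**Proposition 1** *The map $T$ sends $\mathcal B$ into itself. Moreover, $\|T\mathbf u-\mathbf z\|\le\|\mathbf u-\mathbf z\|$ for every $\mathbf u$ and every minimizer $\mathbf z$.*

*Proof:* By (3), $(T\mathbf u)_i$ is a convex combination of entries of $\bar{\mathbf u}$. For the second claim, expand $\|T\mathbf u-\mathbf z\|^2$ and use (2) with $\mathbf v=\mathbf z$. □

The next result limits the progress that a gradient step can make.

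**Proposition 2** *Suppose that $y_i=a$ for all $i\notin\mathcal N$ and $u_i>a$ for all $i\in\mathcal N$. Then $(T\mathbf u)_i>a$ on $\mathcal N$. Moreover, every $\psi\in\mathbb R^{\mathcal A}$ that vanishes outside $\mathcal N$ satisfies*
$$\sum_{i\in\mathcal N}\psi_i^2\log\frac{(T\mathbf u)_i-a}{u_i-a}\ge-\frac12\,\mathcal E(\psi).$$

*Proof:* Put $w_i=\bar u_i-a\ge0$. For adjacent pixels $i,j$, at least one of them in $\mathcal N$, put $z_{ij}=(w_i-w_j)/(w_i+w_j)=-z_{ji}$. If $i\in\mathcal N$, then $z_{ij}\in(-1,1]$, and (3) gives
$$\frac{(T\mathbf u)_i-a}{w_i}=\Big(1-\sum_j2\kappa_{ij}\Big)+\sum_j\frac{2\kappa_{ij}}{1+z_{ij}}.$$
This is a convex combination of positive numbers, so it is positive. We use the concavity of the logarithm and the inequality $\log(1+z)\le z-z^2/4$ on $(-1,1]$ to get
$$\log\frac{(T\mathbf u)_i-a}{w_i}\ge-\sum_j2\kappa_{ij}\big(z_{ij}-z_{ij}^2/4\big).$$
Multiply by $\psi_i^2$ and sum over $i\in\mathcal N$. A pair $i\sim j$ with $\psi_i^2+\psi_j^2>0$ contributes to the right-hand side
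$$-2\kappa_{ij}\Big[(\psi_i^2-\psi_j^2)z_{ij}-\frac{\psi_i^2+\psi_j^2}{4}z_{ij}^2\Big]\ge-2\kappa_{ij}\frac{(\psi_i^2-\psi_j^2)^2}{\psi_i^2+\psi_j^2}\ge-\frac12(\psi_i-\psi_j)^2 .$$
The other pairs contribute zero. □

### 3.2 Error Bounds on a Random Noise Set

For a rectangle $D$ of pixels, let $w_D$ be the mean of $\mathbf w$ on $D$, and let $\mathcal E_D$ be the part of $\mathcal E$ coming from pairs inside $D$. We write $\|\cdot\|_D$ for the Euclidean norm over a set $D$. The following estimates are standard.

**Lemma 1** *If both sides of $D$ are at most $a$, then $\|\mathbf w-w_D\|_D^2\le\frac{a^2}4\mathcal E_D(\mathbf w)$. If both sides are also at least $a/2$, then $(w_i-w_D)^2\le12(1+\log a)\,\mathcal E_D(\mathbf w)$ for all $i\in D$.*

*Proof:* Let the sides be $a_1$ and $a_2$. The form $\mathcal E_D$ is diagonal in the orthonormal cosine basis. Its eigenvalues are
$$4\sin^2\frac{\pi j}{2a_1}+4\sin^2\frac{\pi l}{2a_2}\ge\frac{4(j^2+l^2)}{a^2},\qquad 0\le j<a_1,\quad 0\le l<a_2 .$$
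This gives the first claim. The squared entries of the basis vectors are at most $4/(a_1a_2)$. By the Cauchy–Schwarz inequality,
$$(w_i-w_D)^2\le\mathcal E_D(\mathbf w)\,\frac{a^2}{a_1a_2}\sum_{(j,l)\ne(0,0)}\frac1{j^2+l^2}\le4\,\mathcal E_D(\mathbf w)\sum_{1\le d\le a}\frac{2d+1}{d^2}.$$
The last sum is at most $3(1+\log a)$. □

We now show that the clean pixels control $\|\mathbf w\|$, except on a small part of the image.

**Proposition 3** *Let $b\ge1$ be an integer, let $\ell=\lceil q^{-1/2}\rceil$, and suppose that $\min(M,N)\ge b\ell$. There is an integer-valued random variable $Z\ge0$, determined by $\mathcal N_t$, with $\mathbb EZ\le ne^{-b^2/30}$ and the following property. Every $\mathbf w$ that vanishes outside $\mathcal N_t$ satisfies*
$$\|\mathbf w\|^2\le P\,\mathcal E(\mathbf w)+Z\|\mathbf w\|_\infty^2,\qquad P:=\frac{C_0}{q}\Big(b^2+\log\frac1q\Big),\tag{4}$$
*where $C_0\ge1$ is an absolute constant.*

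*Proof:* Split the rows into intervals with lengths in $[\ell,2\ell)$. Gather consecutive intervals into groups of between $b$ and $2b-1$ intervals. Do the same for the columns. We call products of intervals *cells* and products of groups *blocks*. A block contains at least $b^2$ cells, and its sides are less than $4b\ell$.

Call a cell *anchored* if it contains a pixel outside $\mathcal N_t$. These events are independent, and each fails with probability at most $r^{\ell^2}\le e^{-1}$. Call a block *good* if at least half of its cells are anchored. By Hoeffding's inequality [11], a block fails to be good with probability at most
$$\exp\big(-2(\tfrac12-e^{-1})^2b^2\big)\le e^{-b^2/30}.$$
Let $Z$ be the number of pixels in blocks that are not good. Then $\mathbb EZ\le ne^{-b^2/30}$, and these blocks contribute at most $Z\|\mathbf w\|_\infty^2$ to $\|\mathbf w\|^2$.

An anchored cell $D$ contains a zero of $\mathbf w$. Apply the second part of Lemma 1, with $a=2\ell$, at this zero and at an arbitrary pixel of $D$. Summing over the pixels gives
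$$\|\mathbf w\|_D^2\le192\,\ell^2(1+\log2\ell)\,\mathcal E_D(\mathbf w).\tag{5}$$

Let $\Gamma$ be a good block and let $\Omega$ be the union of its anchored cells. Cell areas lie between $\ell^2$ and $4\ell^2$, so $|\Omega|\ge|\Gamma|/5$. Also $|w_\Gamma|\,|\Omega|^{1/2}\le\|\mathbf w\|_\Omega+\|\mathbf w-w_\Gamma\|_\Gamma$. Therefore
$$\|\mathbf w\|_\Gamma\le(1+\sqrt5)\,\|\mathbf w-w_\Gamma\|_\Gamma+\sqrt5\,\|\mathbf w\|_\Omega .$$
By Lemma 1 with $a=4b\ell$ and by (5),
$$\|\mathbf w\|_\Gamma^2\le C\ell^2(b^2+\log2\ell)\,\mathcal E_\Gamma(\mathbf w).$$
Since $\ell^2\le4/q$, summing over the good blocks proves (4). □

Proposition 3 yields two error bounds. The second one holds even when $\mathbf u$ has arbitrarily high spikes.

**Proposition 4** *Assume (A1)–(A3), and let $b$, $P$ and $Z$ be as in Proposition 3.*

*(a) If $\mathbf u\in\mathcal B$, then $\|\mathbf u-\mathbf u^*\|^2\le P\Delta(\mathbf u)/m+ZR^2$. If moreover $\Delta(\mathbf u)\ge mZR^2/P$, then $\|\nabla\mathcal F(\mathbf u)\|^2\ge m\Delta(\mathbf u)/(2P)$.*

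*(b) For every $\mathbf u\in\mathbb R^{\mathcal N}$,*
$$\|\Pi\mathbf u-\mathbf u^*\|^2\le\frac{P^2}{4m^2}\|\nabla\mathcal F(\mathbf u)\|^2+2ZR^2 .$$

*Proof:* Put $\mathbf w=\mathbf u-\mathbf u^*$, $\mathbf g=\nabla\mathcal F(\mathbf u)$ and $t_{ij}=\bar u^*_i-\bar u^*_j\in[-R,R]$.

(a) Since $\nabla\mathcal F(\mathbf u^*)=\mathbf 0$, assumption (A2) gives
$$\Delta(\mathbf u)=2\sum_{i\sim j}\big[\varphi(t_{ij}+w_i-w_j)-\varphi(t_{ij})-\varphi'(t_{ij})(w_i-w_j)\big]\ge m\,\mathcal E(\mathbf w).$$
The first claim follows from (4), because $\|\mathbf w\|_\infty\le R$. Under the additional hypothesis it gives $\|\mathbf w\|^2\le2P\Delta(\mathbf u)/m$. Combining this with the convexity inequality $\Delta(\mathbf u)\le\|\mathbf g\|\|\mathbf w\|$ proves the second claim.

(b) Let $v_i$ be $w_i$ clipped to $[-R,R]$. Then $\|\Pi\mathbf u-\mathbf u^*\|\le\|\mathbf v\|$. The number $v_i-v_j$ lies between $0$ and $w_i-w_j$, and its modulus is at most $2R$. By the monotonicity of $\varphi'$ and (A2),
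$$\begin{aligned}\mathbf g^T\mathbf v&=2\sum_{i\sim j}\big[\varphi'(t_{ij}+w_i-w_j)-\varphi'(t_{ij})\big](v_i-v_j)\\&\ge2\sum_{i\sim j}\big[\varphi'(t_{ij}+v_i-v_j)-\varphi'(t_{ij})\big](v_i-v_j)\ \ge\ 2m\,\mathcal E(\mathbf v).\end{aligned}$$
Hence (4) gives
$$\|\mathbf v\|^2\le\frac{P}{2m}\|\mathbf g\|\|\mathbf v\|+ZR^2\le\frac12\|\mathbf v\|^2+\frac{P^2}{8m^2}\|\mathbf g\|^2+ZR^2 .\qquad\square$$

## 4 Minimization of the Functional

We write $\mathbf g_k=\nabla\mathcal F(\mathbf u_k)$, $\mathbf s_k=\mathbf u_{k+1}-\mathbf u_k$ and $\Delta_k=\Delta(\mathbf u_k)$. If a gradient vanishes, the sequence is continued as a constant.

### 4.1 A Conjugate Gradient Type Method

**Algorithm 1** (CG without line search [21])

1. Choose $\mathbf u_0$ and set $\mathbf d_0=-\mathbf g_0$.
2. For $k=0,1,2,\dots$, set
$$\mathbf u_{k+1}=\mathbf u_k+\alpha_k\mathbf d_k,\qquad\alpha_k=-\delta\,\frac{\mathbf g_k^T\mathbf d_k}{\mathbf d_k^TQ_k\mathbf d_k},\qquad\mathbf d_{k+1}=-\mathbf g_{k+1}+\gamma_{k+1}\mathbf d_k,$$
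with $\alpha_k=0$ if $\mathbf d_k=\mathbf 0$.

Here $\delta>0$, and the symmetric matrices $Q_k$ satisfy $\nu_{\min}I\preceq Q_k\preceq\nu_{\max}I$ with $\nu_{\min}>0$. Throughout, $\gamma_k$ is given by the Polak–Ribière (PR) formula or by the conjugate descent (CD) formula:
$$\gamma_k^{PR}=\frac{\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf g_{k-1}\|^2},\qquad\gamma_k^{CD}=\frac{\|\mathbf g_k\|^2}{-\mathbf g_{k-1}^T\mathbf d_{k-1}}.$$
We measure the step parameter by
$$\eta=\delta L/\nu_{\min}.$$
The step restriction of [21] is $\eta<1$. The result to be improved reads as follows.

**Theorem 1** ([2, Theorem 2(1)]) *Assume (A1), $\mathcal N\ne\mathcal A$ and $\eta<1$. Then a subsequence of the iterates of Algorithm 1 converges to a global minimizer of $\mathcal F$.*

We begin with a descent estimate, obtained along the lines of [21].

**Lemma 2** *If $\eta<1$, then $\Delta_k$ is nonincreasing and*
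$$\Delta_k-\Delta_{k+2}\ge\sigma\|\mathbf g_k\|^2,\qquad\sigma:=\frac{(1-\eta)^4\delta}{8\nu_{\max}}.$$

*Proof:* We may assume that $\mathbf g_0\ne\mathbf 0$. Define
$$\tau_k=-\frac{\mathbf g_k^T\mathbf d_k}{\|\mathbf g_k\|^2},\qquad X_k=\frac{\|\mathbf d_k\|}{\|\mathbf g_k\|},\qquad\mu_k=\frac{|\tau_k|}{X_k}\le1,\qquad\delta_k=\frac{\delta\|\mathbf d_k\|^2}{\mathbf d_k^TQ_k\mathbf d_k}.$$
If $\mathbf d_k=\mathbf 0$, we take $\mu_k=0$ and $\delta_k=\eta/L$. Then $\delta/\nu_{\max}\le\delta_k\le\eta/L$ and
$$\|\mathbf s_k\|=\delta_k\mu_k\|\mathbf g_k\|,\qquad\mathbf g_k^T\mathbf s_k=-\|\mathbf s_k\|^2/\delta_k .$$
The Lipschitz continuity of $\nabla\mathcal F$ gives
$$\Delta_k-\Delta_{k+1}\ge\frac{\delta}{2\nu_{\max}}\mu_k^2\|\mathbf g_k\|^2,\qquad\|\mathbf g_{k+1}-\mathbf g_k\|\le\eta\mu_k\|\mathbf g_k\|.\tag{6}$$
In particular $\|\mathbf g_{k+1}\|\ge(1-\eta)\|\mathbf g_k\|$, so no gradient vanishes. It now suffices to prove that $\max(\mu_k,\mu_{k+1})\ge(1-\eta)/2$. Put $G_k=\|\mathbf g_k\|/\|\mathbf g_{k-1}\|$, so that $G_k\le1+\eta\mu_{k-1}$.

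For PR, (6) gives $|\gamma_k|\|\mathbf d_{k-1}\|\le\eta|\tau_{k-1}|\|\mathbf g_k\|$. Hence $X_k\le1+\eta X_{k-1}$. Since $X_0=1$, we obtain
$$X_k\le\frac1{1-\eta},\qquad|\tau_k-1|\le\eta|\tau_{k-1}|.\tag{7}$$
If $|\tau_k|<1/2$, then $\tau_{k+1}>1/2$. As $\mu_k\ge(1-\eta)|\tau_k|$ for every $k$, the claim follows.

For CD, we have $\tau_0=\mu_0=1$. Suppose that $\tau_{k-1}>0$. Then $\gamma_k=G_k^2/\tau_{k-1}$, and
$$\tau_k=1+\frac{\mathbf g_k^T\mathbf s_{k-1}}{\mathbf g_{k-1}^T\mathbf s_{k-1}}=2-\delta_{k-1}\frac{(\mathbf g_k-\mathbf g_{k-1})^T\mathbf s_{k-1}}{\|\mathbf s_{k-1}\|^2}\ge2-\eta.\tag{8}$$
Also $X_k\le1+G_k/\mu_{k-1}\le1+\eta+1/\mu_{k-1}$. Thus $1/\mu_k\le(1+\eta+1/\mu_{k-1})/(2-\eta)$, and induction gives
$$\mu_k\ge\frac{1-\eta}{1+\eta}\ge\frac{1-\eta}2.\tag{9}$$
This proves the claim for CD. □

The next lemma transfers properties of the gradient step $T$ to Algorithm 1.

**Lemma 3** *Let $\eta\le1/12$ and $S_{-1}=\{\mathbf u_0\}$. There are segments $S_k$, starting at $\mathbf u_k$ and of length at most $\|\mathbf g_k\|/L$, such that*
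$$\mathbf u_{k+1}\in S_k\subseteq\operatorname{conv}\big(S_{k-1}\cup\{T\mathbf u_k\}\big),\qquad k\ge0 .$$
*In particular,*
$$\mathbf u_{k+1}\in\operatorname{conv}\{\mathbf u_0,T\mathbf u_0,T\mathbf u_1,\dots,T\mathbf u_k\}.\tag{10}$$

*Proof:* We may again assume that $\mathbf g_0\ne\mathbf 0$. Put $\mathbf p_k=\mathbf d_k$ for PR and $\mathbf p_k=\mathbf d_k/\tau_k$ for CD. Define
$$S_k=\{\mathbf u_k+\theta\mathbf p_k:\ 0\le\theta\le1/(3L)\}.$$
By (7) and (9), $\|\mathbf p_k\|\le2\|\mathbf g_k\|$, which gives the bound on the length. Since $\mathbf p_0=-\mathbf g_0$, we have $S_0\subseteq\operatorname{conv}\{\mathbf u_0,T\mathbf u_0\}$. Note also that $G_k\le13/12$.

For PR, (7) gives $X_k\le12/11$ and $\tau_k\ge10/11$. Therefore, for all $k\ge0$,
$$0<\alpha_k=\frac{\delta_k\tau_k}{X_k^2}\le\frac{\delta_k}{\tau_k}<\frac1{6L}.$$
So $\mathbf u_{k+1}\in S_k$. For $k\ge1$, the segment $S_{k-1}$ contains $\mathbf u_k$ and both points $\mathbf u_k\pm\alpha_{k-1}\mathbf d_{k-1}$. Moreover,
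$$|\gamma_k|\le\frac{\|\mathbf g_k\|\,L\alpha_{k-1}\|\mathbf d_{k-1}\|}{\|\mathbf g_{k-1}\|^2}=G_kX_{k-1}L\alpha_{k-1}\le2L\alpha_{k-1}.$$
Let $0\le\theta\le1/(3L)$ and $\beta=\theta|\gamma_k|/\alpha_{k-1}$, so that $\beta\le2/3$. Choosing the sign of $\gamma_k$ in the last term, we have
$$\mathbf u_k+\theta\mathbf p_k=(1-\theta L-\beta)\,\mathbf u_k+\theta L\,T\mathbf u_k+\beta\,(\mathbf u_k\pm\alpha_{k-1}\mathbf d_{k-1}).$$
This is a convex combination.

For CD, we have $\mathbf s_k=\delta_k\mu_k^2\mathbf p_k$ with $\delta_k\mu_k^2\le1/(12L)$. So $\mathbf u_{k+1}\in S_k$. For $k\ge1$, the segment $S_{k-1}$ contains $\mathbf u_k$ and $\mathbf u_k+\mathbf p_{k-1}/(4L)$. Since $\mathbf p_k=(-\mathbf g_k+G_k^2\mathbf p_{k-1})/\tau_k$,
$$\mathbf u_k+\theta\mathbf p_k=(1-\beta'-\beta)\,\mathbf u_k+\beta'\,T\mathbf u_k+\beta\Big(\mathbf u_k+\frac{\mathbf p_{k-1}}{4L}\Big),$$
where $\beta'=\theta L/\tau_k$ and $\beta=4\theta LG_k^2/\tau_k$. By (8),
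$$\beta'+\beta\le\frac13\cdot\frac{12}{23}\Big(1+4\cdot\frac{169}{144}\Big)=\frac{205}{207}<1 .$$
This is again a convex combination. □

The lemma uses only that $\mathcal F$ is convex with an $L$-Lipschitz gradient. Combined with Proposition 1, it gives the following result, which holds for every candidate set and includes Huber's potential.

**Theorem 2** *Assume (A1), $\eta\le1/12$ and $\mathbf u_0\in\mathcal B$. Then all iterates of Algorithm 1 lie in $\mathcal B$, and the whole sequence converges to a global minimizer of $\mathcal F$. Moreover,*
$$\Delta_{2j}\le\frac{nR^2}{\sigma j},\qquad j\ge1.\tag{11}$$

*Proof:* We may assume that $\mathbf g_0\ne\mathbf 0$, so that all $\Delta_k$ are positive. The first claim follows by induction from (10) and Proposition 1.

By convexity, $\Delta_k\le\|\mathbf g_k\|\|\mathbf u_k-\mathbf u^*\|\le R\sqrt n\,\|\mathbf g_k\|$. Lemma 2 then gives
$$\frac1{\Delta_{k+2}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+2}}{\Delta_k^2}\ge\frac{\sigma}{nR^2},$$
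which proves (11).

Lemma 2 also shows that $\mathbf g_k\to\mathbf 0$. Hence the bounded sequence $\{\mathbf u_k\}$ has a cluster point $\mathbf z$, and $\mathbf z$ is a minimizer. Take any closed ball of positive radius centered at $\mathbf z$. The lengths of the segments $S_k$ tend to zero, so the ball contains some $S_k$. The ball is convex, and it is invariant under $T$ by Proposition 1. By Lemma 3, it contains all later segments, and hence all later iterates. Thus $\mathbf u_k\to\mathbf z$. □

We can now prove the main theorem. Define
$$K(q,\varepsilon)=\frac1q\,\log\frac1\varepsilon\,\log\frac1{q\varepsilon}.$$

**Theorem 3** *Assume (A1)–(A3), $\eta\le1/12$ and $\mathbf u_0\in\mathcal B$. Then the iterates of Algorithm 1 have the following properties.*

*(a) Let $0<\varepsilon\le1/2$ and $\min(M,N)\ge C\sqrt{q^{-1}\log(1/\varepsilon)}$. Then*
$$\mathbb E\operatorname{err}(\mathbf u_k)\le\varepsilon\qquad\text{for all}\quad k\ge C\,\frac{\nu_{\max}}{\delta m}\,K(q,\varepsilon).$$

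*(b) Let $n\ge2$ and $\min(M,N)\ge C\sqrt{q^{-1}\log n}$. Then, with probability at least $1-1/n$,*
$$\Delta_{k+2}\le\Big(1-c\,\frac{\delta m}{\nu_{\max}}\cdot\frac{q}{\log(n/q)}\Big)\Delta_k\qquad\text{for all }k\ge0 .$$

*Proof:* We have $\sigma\ge\delta/(12\nu_{\max})$ and $\sigma m\le1$. Let $b$, $P$ and $Z$ be as in Proposition 3. By Theorem 2, Proposition 4(a) applies to every iterate. Together with Lemma 2, it shows that for each $k$,
$$\Delta_k<\frac{mZR^2}{P}\qquad\text{or}\qquad\Delta_{k+2}\le\Big(1-\frac{\sigma m}{2P}\Big)\Delta_k.\tag{12}$$

(a) Take $b=\lceil\sqrt{30\log(4/\varepsilon)}\,\rceil$. The size condition of Proposition 3 then holds, and
$$\mathbb EZ\le\frac{n\varepsilon}4,\qquad P\le\frac Cq\log\frac1{q\varepsilon}.\tag{13}$$
Put
$$j_1=\Big\lceil\frac P{\sigma m}\Big\rceil,\qquad j_2=\Big\lceil\frac{2P}{\sigma m}\log\frac2\varepsilon\Big\rceil .$$
By (11), $\Delta_{2j_1}\le mnR^2/P$. We apply (12) $j_2$ times and use the monotonicity of $\Delta_k$. For $k\ge2(j_1+j_2)$, this gives
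$$\Delta_k\le\frac{mR^2}{P}\max\Big\{Z,\frac{n\varepsilon}2\Big\}.$$
Proposition 4(a) now yields $\operatorname{err}(\mathbf u_k)\le\varepsilon/2+2Z/n$, whose expectation is at most $\varepsilon$. Finally, (13) gives $2(j_1+j_2)\le C\nu_{\max}K(q,\varepsilon)/(\delta m)$.

(b) Take $b=\lceil\sqrt{60\log n}\,\rceil$. Then $P\le Cq^{-1}\log(n/q)$ and $\operatorname{Prob}(Z>0)\le\mathbb EZ\le1/n$. When $Z=0$, the second alternative in (12) holds for every $k$. □

For example, $Q_k=I$ and $\delta=1/(12L)$ give the bound $C(\rho/m)K(q,\varepsilon)$. Each iteration then costs $O(n)$ operations, so the total work at fixed accuracy is linear in the number of pixels. Since $Z$ depends only on $\mathcal N_t$, the noise values, the candidate set, the initial guess and the matrices $Q_k$ may depend on the noise in any way that respects the hypotheses.

The Lipschitz condition in (A1) excludes $\varphi(t)=|t|^\alpha$ with $1<\alpha<2$, and it cannot simply be dropped. Take a single candidate whose four neighbors have value $0$, so that $\mathcal F(u)=8|u|^\alpha$, and let $Q_k=1$. The step equals $-\delta g_k$ whenever $d_k\ne0$. Starting from $u_0=(4\alpha\delta)^{1/(2-\alpha)}$, the PR iterates therefore alternate between $\pm u_0$. Indeed, $\gamma_k=2$, so $d_k$ is an odd multiple of $g_0$ and never vanishes.

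### 4.2 A Low-complexity Quasi-Newton Method

Fix a unitary matrix $U$. Let $\mathcal P(H)=U\operatorname{diag}(U^*HU)U^*$ be the projection onto the algebra of matrices diagonalized by $U$. As is implicit in the method, $\mathcal P$ is assumed to map real symmetric matrices to real ones.

**Algorithm 2** (NSLQN [8])

1. Choose $\mathbf u_0$ and set $H_0=hI$ with $h>0$.
2. For $k=0,1,2,\dots$, put $B_k=\mathcal P(H_k)$ and $\mathbf s_k=-\lambda_kB_k^{-1}\mathbf g_k$. The step length $\lambda_k>0$ satisfies the line search conditions of [7], with fixed $0<c_1<c_2<1$:
$$\Delta_{k+1}\le\Delta_k+c_1\mathbf g_k^T\mathbf s_k,\qquad\mathbf g_{k+1}^T\mathbf s_k\ge c_2\,\mathbf g_k^T\mathbf s_k .$$
With $\boldsymbol\xi_k=\mathbf g_{k+1}-\mathbf g_k$, set
$$H_{k+1}=B_k+\frac{\boldsymbol\xi_k\boldsymbol\xi_k^T}{\boldsymbol\xi_k^T\mathbf s_k}-\frac{B_k\mathbf s_k\mathbf s_k^TB_k}{\mathbf s_k^TB_k\mathbf s_k}.$$

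Subsequential convergence of this method on $\mathcal F$ is [2, Theorem 4]. To count iterations, we adapt the trace and determinant argument of [1], in the form used for BFGS in [9, 12].

**Lemma 4** *The iterates of Algorithm 2 satisfy, for $k\ge1$,*
$$\min_{j<k}\|\mathbf g_j\|^2\le\frac{\Delta_0}{\sigma'k},\qquad\sigma':=\frac{c_1(1-c_2)}{h}\,e^{1-L/h}.$$

*Proof:* We may assume that $\mathbf g_j\ne\mathbf 0$ for all $j<k$. For positive definite $H$, let
$$\Psi(H)=\operatorname{tr}(H/h)-\log\det(H/h)-|\mathcal N|\ge0 .$$
Then $\Psi(H_0)=0$. The projection $\mathcal P$ preserves positive definiteness and the trace. By Hadamard's inequality, it does not decrease the determinant. Hence $\Psi(B_j)\le\Psi(H_j)$.

Put $\omega_j=-\mathbf g_j^T\mathbf s_j>0$ and $z_j=\lambda_j\|\mathbf g_j\|^2/(h\omega_j)$. The line search gives $\boldsymbol\xi_j^T\mathbf s_j\ge(1-c_2)\omega_j>0$, so $H_{j+1}$ is positive definite. From $B_j\mathbf s_j=-\lambda_j\mathbf g_j$ and (2), we get
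$$\operatorname{tr}H_{j+1}\le\operatorname{tr}B_j+L-hz_j,\qquad\frac{\det H_{j+1}}{\det B_j}=\frac{\boldsymbol\xi_j^T\mathbf s_j}{\lambda_j\omega_j}\ge\frac{(1-c_2)\|\mathbf g_j\|^2}{h\omega_jz_j}.$$
Since $\log z_j-z_j\le-1$, it follows that
$$\Psi(H_{j+1})-\Psi(H_j)\le\frac Lh-1+\log\frac{h\omega_j}{(1-c_2)\|\mathbf g_j\|^2}.$$
Summing over $j<k$ shows that the geometric mean of the numbers $c_1\omega_j/\|\mathbf g_j\|^2$ is at least $\sigma'$. Their arithmetic mean is then also at least $\sigma'$. Therefore
$$\Delta_0\ge\sum_{j<k}c_1\omega_j\ge k\sigma'\min_{j<k}\|\mathbf g_j\|^2 .\qquad\square$$

We have no maximum principle for Algorithm 2, or for Algorithm 1 with $\eta>1/12$. Proposition 4(b) does not need one.

**Theorem 4** *Assume (A1)–(A3) and $\mathbf u_0\in\mathcal B$. Let $0<\varepsilon\le1/2$ and $\min(M,N)\ge C\sqrt{q^{-1}\log(1/\varepsilon)}$. Consider either Algorithm 1 with $\eta<1$ and $\hat\sigma=\sigma/2$, or Algorithm 2 with $\hat\sigma=\sigma'$. Let $\hat{\mathbf u}_k$ be an iterate of smallest gradient norm among $\mathbf u_0,\dots,\mathbf u_{k-1}$. Then*
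$$\mathbb E\operatorname{err}(\Pi\hat{\mathbf u}_k)\le\varepsilon\qquad\text{for all}\quad k\ge\frac{CL}{m^2\hat\sigma}\cdot\frac1{q^2\varepsilon}\log^2\frac1{q\varepsilon}.$$

*Proof:* In both cases $\|\nabla\mathcal F(\hat{\mathbf u}_k)\|^2\le\Delta_0/(\hat\sigma k)$. For Algorithm 1 this follows by summing Lemma 2, and for Algorithm 2 it is Lemma 4. Also $\Delta_0\le\frac L2\|\mathbf u_0-\mathbf u^*\|^2\le LnR^2/2$. Choose $b$ as in the proof of Theorem 3(a). By Proposition 4(b),
$$\operatorname{err}(\Pi\hat{\mathbf u}_k)\le\frac{LP^2}{8m^2\hat\sigma k}+\frac{2Z}n .$$
Taking expectations and using (13) completes the proof. □

## 5 A Matching Lower Bound

We now show that the function $K(q,\varepsilon)$ in Theorem 3 has the right order in both variables. The example is a flat gray image with salt noise, a perfect detector, and the observed image as initial guess. It works for every potential satisfying (A1).

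**Theorem 5** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Assume (A1), $\eta\le1/12$ and $q\le1/2$. Let $0<\varepsilon\le\varepsilon_0$ and $\min(M,N)\ge\sqrt{q^{-1}\log(1/\varepsilon)}$. Take*
$$\mathbf x\equiv\tfrac12(s_{\min}+s_{\max}),\qquad\mathcal N=\mathcal N_t,\qquad\mathbf u_0\equiv s_{\max},\qquad\mathbf u^*=\mathbf x|_{\mathcal N}.$$
*If an iterate of Algorithm 1 satisfies $\mathbb E\operatorname{err}(\mathbf u_k)\le\varepsilon$, then $k\ge cK(q,\varepsilon)$.*

*Proof:* The vector $\mathbf u^*$ is a minimizer, and it is the only one unless $\mathcal N=\mathcal A$. Put $\mathbf w_k=2(\mathbf u_k-\mathbf u^*)/R$. Then $\mathbf w_0=1$ on $\mathcal N$ and $\operatorname{err}(\mathbf u_k)=\|\mathbf w_k\|^2/(4n)$.

*A general estimate.* Let $\psi:\mathcal A\to[0,1]$ vanish outside $\mathcal N$. The function
$$\Phi(\mathbf u)=\sum_{i\in\mathcal N}\psi_i^2\log\frac{2(u_i-u_i^*)}R$$
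is concave on the convex set where $\mathbf u>\mathbf u^*$ entrywise, and $\Phi(\mathbf u_0)=0$. By Proposition 2, $T$ preserves this set and decreases $\Phi$ by at most $\mathcal E(\psi)/2$. Induction with (10) shows that $\mathbf u_k>\mathbf u^*$ and $\Phi(\mathbf u_k)\ge-k\,\mathcal E(\psi)/2$.

If $\psi\ne0$, Jensen's inequality gives
$$\|\mathbf w_k\|^2\ge\sum_i\psi_i^2w_{k,i}^2\ge\|\psi\|^2\exp\big(-k\,\mathcal E(\psi)/\|\psi\|^2\big).$$
For every $\lambda\ge0$ and real $t$, we have $e^{-kt}\ge e^{-k\lambda}(1+k\lambda-kt)$. Hence
$$\|\mathbf w_k\|^2\ge e^{-k\lambda}\big(\|\psi\|^2+k(\lambda\|\psi\|^2-\mathcal E(\psi))\big),$$
and this also holds when $\psi=0$. For a function $\psi$ depending on the noise, we conclude that
$$\mathbb E\,\mathcal E(\psi)\le\lambda\,\mathbb E\|\psi\|^2\quad\Longrightarrow\quad4\,\mathbb E\operatorname{err}(\mathbf u_k)\ge e^{-k\lambda}\,\frac{\mathbb E\|\psi\|^2}n.\tag{14}$$

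We apply (14) to two test functions. Write $Y=\log(1/\varepsilon)$ and take $\varepsilon_0=e^{-40}$. We use that $r\ge e^{-2q}$ for $q\le1/2$. We also use that in $\mathbb Z^2$ exactly $4(2d+1)$ adjacent pairs join the shells $|i|_\infty=d$ and $|i|_\infty=d+1$.

*Regions without clean pixels.* Let $a=\lfloor\sqrt{Y/(36q)}\rfloor\ge1$. Then $2a+1\le3a\le\min(M,N)$, so the image contains at least $n/(36a^2)$ disjoint squares of side $2a+1$. Fix such a family. On each of these squares that is contained in $\mathcal N$, put $\psi_i=1-|i-i_0|_\infty/a$, where $i_0$ is its center. Put $\psi=0$ elsewhere.

Each such square contributes $4$ to $\mathcal E(\psi)$ and at least $a^2/4$ to $\|\psi\|^2$. It is contained in $\mathcal N$ with probability at least $e^{-18qa^2}\ge e^{-Y/2}$. Thus (14) applies with $\lambda=16/a^2$, and gives
$$4e^{-Y}\ge\frac1{144}\exp\Big(-\frac Y2-\frac{16k}{a^2}\Big).$$
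Since $Y\ge40$ and $a^2\ge Y/(144q)$, we obtain
$$k\ge\frac{a^2Y}{64}\ge\frac{cY^2}q.\tag{15}$$

*Typical regions.* Let $\ell=\lceil q^{-1/2}\rceil$ and define
$$\chi(d)=\min\Big\{1,\frac{\log(1+d)}{\log(1+\ell)}\Big\},\qquad\psi_i=\min_{j\notin\mathcal N}\chi(|i-j|_\infty),$$
with $\psi\equiv1$ if there is no clean pixel. For each $j$, the function $i\mapsto\chi(|i-j|_\infty)$ has energy $\mathcal E$ at most
$$\frac1{\log^2(1+\ell)}\sum_{d=0}^{\ell-1}4(2d+1)\log^2\frac{d+2}{d+1}\le\frac8{\log(1+\ell)}.$$
Here one logarithmic factor is bounded by $1/(d+1)$, and the remaining sum telescopes. The energy of a minimum of functions is at most the sum of their energies. Hence
$$\mathbb E\,\mathcal E(\psi)\le\frac{16qn}{\log(1/q)}.$$

Moreover, $\psi_i=1$ with probability at least $r^{(2\ell-1)^2}\ge e^{-18}$, so $\mathbb E\|\psi\|^2\ge ne^{-18}$. Thus (14) applies with $\lambda=16e^{18}q/\log(1/q)$, and gives $k\lambda\ge Y-18-\log4\ge Y/2$. Therefore
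$$k\ge\frac{cY}q\log\frac1q.\tag{16}$$

Since $K(q,\varepsilon)=q^{-1}Y(Y+\log(1/q))$, averaging (15) and (16) proves the theorem. □

## 6 Conclusions

We have replaced the subsequential convergence results of [2] for the PR, CD and NSLQN methods by iteration bounds that do not grow with the image. The bounds assume (A1)–(A3), an initial guess in the dynamic range, and an image above a minimal size. For PR and CD with $\eta\le1/12$, the worst-case count is exactly of order $q^{-1}\log(1/\varepsilon)\log(1/(q\varepsilon))$ for fixed potential and step parameters, when $q\le1/2$ and $\varepsilon$ is small. At fixed small accuracy, it grows like $(1-r)^{-1}\log(1/(1-r))$ as the noise level $r$ tends to one.

The factor $\rho/m$ in the upper bound can be large for practical potentials, so the bound describes scaling rather than actual running times. We do not claim that Theorem 4 is sharp. For Huber's potential, Theorem 2 gives convergence and a size-independent rate for $\Delta_k/n$, but no rate for the distance to the minimizers. The Fletcher–Reeves, Hestenes–Stiefel and Dai–Yuan formulas of [2, Theorem 2(2)] are not covered by our analysis.
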